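# A short proof of the KKT conditions for optimal control of the relativistic Maxwell–Newton–Lorentz equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Schnepp and Thoma derived Karush–Kuhn–Tucker conditions for steering a smeared-out relativistic charge that is coupled to Maxwell's equations in a bounded domain. The control is the Dirichlet datum of a magnetic potential, and the position of the charge is constrained pointwise. This note gives a short proof of these conditions, with the same regularity of all adjoint variables, under the same linearized Slater condition and slightly weaker smoothness assumptions. Two signs and six transposed terms of the printed system are corrected. The jump condition is obtained at every time, and an example shows that the further assertion of finitely many jumps is false.

**Key words.** Optimal control, Abraham model, Dirichlet control, state constraints, adjoint equation.

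**AMS subject classification.** 49K20, 49K15, 49K27, 35Q61

## 1 Introduction

We consider a charged particle that interacts with its own electromagnetic field and is steered by a stationary magnetic field. The steering field is the gradient of a harmonic potential, whose boundary values are the control, and the particle has to remain in a prescribed region. This problem was posed by Meyer, Schnepp and Thoma [8] and is also the subject of the thesis [11]. The main result of [8], Theorem 6.6, is a first-order optimality system under a linearized Slater condition. All references to [8], including the corrections, concern the arXiv version of November 2014.

The proof in [8] first eliminates the fields. This leaves an equation with memory for the particle, which is estimated and differentiated term by term. An abstract multiplier theorem then gives an adjoint state in $L^2$, and the adjoint fields are recovered by rearranging the memory terms. Finally, regularity, jump conditions and terminal conditions are extracted by a du Bois-Reymond lemma and integrations by parts for Stieltjes integrals.

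Two changes remove these steps.

1. We keep the fields in the state. The nonlinearity is then a $C^1$ map on a Hilbert space, without memory. No Lipschitz estimates or global existence theory are needed, and the adjoint Maxwell, particle and Poisson equations all come from the gradient of one scalar function.
2. We define the adjoint state by a backward integral equation that already contains the multiplier. Its regularity, jumps and terminal values can be read off from that equation.

The tools are the implicit function theorem, the Neumann series, the theorems of Hahn–Banach, Riesz and Fubini, and the differentiability almost everywhere of monotone functions. No result proved in [8] is used. The printed statement needs some corrections, which are listed in Remark 4.5.

These devices are known in other settings. Bauer, Deckert and Dürr [1] treat the uncontrolled Maxwell–Lorentz system in $\mathbb R^3$ as a semilinear evolution equation. The use of the implicit function theorem in a space of paths follows Robbin [9]. The separation argument goes back to John [5] and to Dubovitskii and Milyutin [4]. Solving the adjoint equation for a given measure is customary for state constraints: see Bonnans, de la Vega and Dupuis [2] for integral equations with smooth data, and [7] for the general theory of controlled evolution equations. Related kinetic control problems are studied in [6, 12]. Our contribution is the short complete argument for the present problem, together with the counterexample.

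Section 2 states the problem, Section 3 linearizes the state equation, and Section 4 proves the optimality conditions. The counterexample is in Appendix A and is not needed for the proof.

## 2 The optimal control problem

**2.1. Standing assumptions and notation.** The setting is that of [8]. The domain $\Omega\subset\mathbb R^3$ is bounded, and its boundary $\Gamma$ has finite surface measure and outer normal $n$. Put $X=L^2(\Omega;\mathbb R^3)$ and $U=L^2(\Gamma)$. The Maxwell operator
$$
\mathcal A(E,B)=(-\operatorname{curl}B,\operatorname{curl}E),\qquad D(\mathcal A)=\{(E,B)\in H(\operatorname{curl};\Omega)^2: E\times n=0\},
$$
is skew-adjoint on $X\times X$, see [3]. By Stone's theorem, $\mathcal G(t)=e^{-t\mathcal A}$ is a strongly continuous unitary group. The space
$$
\mathcal H=\{w\in H^1_0(\Omega):\Delta w\in L^2(\Omega),\ \partial_nw\in L^2(\Gamma)\}
$$
carries its natural Hilbert norm.

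**Assumption 2.1.**

1. The operator $\Delta:\mathcal H\to L^2(\Omega)$ has a bounded inverse.
2. The charge profile $\varphi\in C^2(\mathbb R^3)$ has compact support.
3. The functions $J_1,J_2,g_1,\dots,g_m$ belong to $C^1(\mathbb R^3)$.
4. The constants $T,\alpha,q,c,m_0$ are positive, $r_0,p_0\in\mathbb R^3$, and $E_0,B_0\in X$.

All of this is assumed in [8]. We write
$$
v(p)=\frac{p}{\sqrt{m_0^2+|p|^2/c^2}},\qquad \beta(p)=\frac{v(p)}c,\qquad \varphi_r(x)=\varphi(x-r),\qquad g=(g_1,\dots,g_m).
$$
The derivatives $\nabla\varphi_r$ and $\nabla^2\varphi_r$ are taken in $x$. The matrix
$$
v'(p)=\frac{I-\beta(p)\beta(p)^\top}{\sqrt{m_0^2+|p|^2/c^2}}\tag{2.1}
$$
is symmetric. By $\mathrm{NBV}$ we denote the right-continuous functions of bounded variation that vanish at $0$.

**2.2. Formulation of the problem.** The state system reads
$$
\begin{aligned}
&\dot r=v(p),\qquad \dot p=q\int_\Omega\varphi_rE\,dx+q\,\beta(p)\times b(r,B,u),\\
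&\partial_t(E,B)+\mathcal A(E,B)=(-q\varphi_rv(p),\,0),\\
&\int_\Omega\eta\,\Delta w\,dx=\int_\Gamma u\,\partial_nw\,d\varsigma\qquad\forall\,w\in\mathcal H,
\end{aligned}\tag{2.2}
$$
with initial value $y_0=(r_0,p_0,E_0,B_0)$. Maxwell's equations are understood in the mild sense, and
$$
b(r,B,u)=\int_\Omega(\varphi_rB+\eta\nabla\varphi_r)\,dx+\int_\Gamma u\,\varphi_r\,n\,d\varsigma
$$
collects the three magnetic terms of [8, (3.7a)]. The last line of (2.2) says that $\eta=(\partial_n\Delta^{-1})^*u$. Thus $\eta\in L^2(\Omega)$ is a bounded linear function of $u\in U$.

Let $y=(r,p,E,B)$ range over the Hilbert space $Z=\mathbb R^3\times\mathbb R^3\times X\times X$, and set
$$
f(y,u)=\Big(v(p),\ \ q\int_\Omega\varphi_rE\,dx+q\,\beta(p)\times b(r,B,u),\ \ -q\varphi_rv(p),\ \ 0\Big),
$$
$$
S(t)=\operatorname{diag}(I,I,\mathcal G(t)),\qquad (V\kappa)(t)=\int_0^tS(t-s)\kappa(s)\,ds.
$$
Then (2.2) is the single equation
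$$
y=S(\cdot)y_0+Vf(y,u)\qquad\text{in }C([0,T];Z).\tag{2.3}
$$
The components $r$ and $p$ of a solution are of class $C^1$. The control problem is
$$
\begin{aligned}
&\text{minimize}&&\mathcal J(r,u)=\int_0^TJ_1(r(t))\,dt+J_2(r(T))+\frac\alpha2\|u\|_U^2\\
&\text{subject to}&&\text{(2.3) and }g_i(r(t))\le0\text{ for all }t\in[0,T],\ i=1,\dots,m.
\end{aligned}\tag{P}
$$
A feasible pair $(y^*,u^*)$ is *locally optimal* if it minimizes $\mathcal J$ among the feasible pairs with $(r,p,u)$ near $(r^*,p^*,u^*)$ in $C^1\times C^1\times U$. Local optimality with respect to $u$ alone, or with $H^1$ in place of $C^1$, implies this property.

## 3 Analysis of the state equation

Fix a solution $(y^*,u^*)$ of (2.3). We only need to solve the state equation near this pair.

The maps $r\mapsto\varphi_r$ and $r\mapsto\nabla\varphi_r$ are $C^1$ with respect to the maximum norm on $\bar\Omega$, because the derivatives of $\varphi$ up to order two are uniformly continuous. Each term of $f$ is a bounded multilinear function of some of $\varphi_r,\nabla\varphi_r,v(p),E,B,u$. Hence $f\in C^1(Z\times U;Z)$, and
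$$
M(t)=\partial_yf(y^*(t),u^*),\qquad N(t)=\partial_uf(y^*(t),u^*)
$$
are continuous in the operator norm. Let $C=\max_t\|M(t)\|$. Since $\|S(t)\|=1$, induction gives
$$
\|((VM)^k\kappa)(t)\|\le\frac{(Ct)^k}{k!}\,\|\kappa\|_\infty.\tag{3.1}
$$
So $I-VM$ is invertible on $C([0,T];Z)$ by the Neumann series.

**Lemma 3.1.** *For $u$ near $u^*$, equation (2.3) has a solution $y(u)\in C([0,T];Z)$ that is a $C^1$ function of $u$ and satisfies $y(u^*)=y^*$. Its components $r,p$ depend continuously on $u$ in the $C^1$ norm. For $h\in U$, the derivative $\xi^h=y'(u^*)h$ is the unique solution of*
$$
\xi^h=V(M\xi^h+Nh).\tag{3.2}
$$

*Proof.* A continuous path $y$ has compact range. Therefore $f'(y(t)+z,u+h)\to f'(y(t),u)$ uniformly in $t$ as $(z,h)\to0$ in $Z\times U$. By the mean value inequality, the map
$$
(y,u)\mapsto y-S(\cdot)y_0-Vf(y,u)
$$
is $C^1$ on $C([0,T];Z)\times U$. Its derivative in $y$ at $(y^*,u^*)$ is $I-VM$, so the implicit function theorem gives $y(u)$ and (3.2). Continuity in the $C^1$ norm follows because $\dot r$ and $\dot p$ are components of $f(y(u),u)$. ∎

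## 4 First-order necessary optimality conditions

**4.1. The multiplier.** Let $\xi_r^h$ denote the position component of $\xi^h$.

**Assumption 4.1** (Linearized Slater condition). There is $\hat h\in U$ such that
$$
g_i(r^*(t))+g_i'(r^*(t))\,\xi^{\hat h}_r(t)<0\qquad\text{for all }t\in[0,T],\ i=1,\dots,m.
$$

This is [8, Assumption 6.4], since eliminating the fields from (3.2) gives the linearized equation used there for the control direction $\hat h$. For $\mu\in\mathrm{NBV}([0,T];\mathbb R^m)$ and $\zeta\in C([0,T];\mathbb R^3)$ put
$$
\ell_\mu(\zeta)=\nabla J_2(r^*(T))\cdot\zeta(T)+\int_0^T\nabla J_1(r^*)\cdot\zeta\,dt+\int_{]0,T]}\big(g'(r^*)\zeta\big)\cdot d\mu.
$$

**Lemma 4.2.** *Let $(y^*,u^*)$ be locally optimal and satisfy Assumption 4.1. Then there is $\mu\in\mathrm{NBV}([0,T];\mathbb R^m)$ with nondecreasing components such that $\int g_i(r^*)\,d\mu_i=0$ for all $i$ and*
$$
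\alpha(u^*,h)_U+\ell_\mu(\xi_r^h)=0\qquad\forall\,h\in U.\tag{4.1}
$$

*Proof.* Let $K$ be the compact space consisting of $\{1,\dots,m\}\times[0,T]$ and one isolated point $o$. With $r(\cdot;u)$ the position component of $y(u)$, define $\Theta(u)\in C(K)$ by
$$
\Theta(u)(o)=\mathcal J(r(\cdot;u),u)-\mathcal J(r^*,u^*),\qquad \Theta(u)(i,t)=g_i(r(t;u)).
$$
Then $\Theta_0:=\Theta(u^*)\le0$. By Lemma 3.1 and the chain rule, $\Theta$ has a derivative $L:U\to C(K)$ at $u^*$.

Suppose that $\Theta_0+Lh<0$ on $K$ for some $h$. For small $s>0$ we would get
$$
\Theta(u^*+sh)=(1-s)\Theta_0+s(\Theta_0+Lh)+o(s)<0\quad\text{on }K,
$$
which contradicts local optimality. So the affine space $\Theta_0+LU$ misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems yield a nonzero finite measure $\lambda\ge0$ on $K$ with
$$
\int_K(\Theta_0+Lh)\,d\lambda\ge0\qquad\forall\,h\in U.
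$$
Taking $h=0$ shows that $\lambda$ is concentrated on $\{\Theta_0=0\}$. Scaling $h$ gives $\int_KLh\,d\lambda=0$. Taking $h=\hat h$ shows that $\lambda(\{o\})>0$, and we normalize this mass to $1$.

Since $\xi^{\hat h}(0)=0$, Assumption 4.1 gives $g_i(r_0)<0$, so $\lambda$ has no mass at $(i,0)$. The functions $\mu_i(t)=\lambda(\{i\}\times[0,t])$ therefore have the stated properties, and $\int_KLh\,d\lambda=0$ is (4.1). ∎

**4.2. The adjoint equation.** For any $\mu\in\mathrm{NBV}([0,T];\mathbb R^m)$ with nondecreasing components, set
$$
\sigma(t)=\nabla J_2(r^*(T))+\int_t^T\nabla J_1(r^*)\,ds+\int_{]t,T]}g'(r^*)^\top d\mu.\tag{4.2}
$$
The backward counterpart of $V$ is
$$
(V^\dagger\kappa)(t)=\int_t^TS(s-t)^*\kappa(s)\,ds=S(t)\int_t^TS(-s)\kappa(s)\,ds.
$$
It maps bounded Borel functions to continuous functions. By Fubini's theorem it is adjoint to $V$ in $L^2(0,T;Z)$, whose scalar product we denote by $\langle\cdot,\cdot\rangle$.

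**Lemma 4.3.** *The equation*
$$
\omega=(\sigma,0,0,0)+V^\dagger M^*\omega\tag{4.3}
$$
*has a unique bounded Borel solution $\omega:[0,T]\to Z$, and $\langle\omega,Nh\rangle=\ell_\mu(\xi^h_r)$ for all $h\in U$.*

*Proof.* Estimate (3.1) holds for $V^\dagger M^*$ with $T-t$ in place of $t$. Hence the Neumann series solves (4.3) uniquely.

Put $\kappa=M\xi^h+Nh$. Then $V\kappa=\xi^h$, and in particular $\xi_r^h(t)=\int_0^t\kappa_r\,ds$. Fubini's theorem gives $\int_0^T\sigma\cdot\kappa_r\,dt=\ell_\mu(\xi^h_r)$. Pairing (4.3) with $\kappa$, we obtain
$$
\langle\omega,M\xi^h\rangle+\langle\omega,Nh\rangle=\ell_\mu(\xi_r^h)+\langle M^*\omega,\xi^h\rangle,
$$
and the terms containing $M$ cancel. ∎

To match the normalization of [8], write $\omega=(\varrho,\pi,q\Phi,q\Psi)$. The vectors $M^*\omega$ and $N^*\omega$ are the gradients in $y$ and $u$, at $(y^*(t),u^*)$, of the Hamiltonian
$$
H=(\omega,f(y,u))_Z=v(p)\cdot\Big(\varrho-q^2\!\int_\Omega\varphi_r\Phi\,dx\Big)+q\,\pi\cdot\!\int_\Omega\varphi_rE\,dx+q\,(\pi\times\beta(p))\cdot b(r,B,u).
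$$
We omit the argument $p$ and use $(\pi\times\beta)\cdot b=\beta\cdot(b\times\pi)$. Differentiation gives
$$
\begin{aligned}
\nabla_EH&=q\varphi_r\pi,\qquad\qquad \nabla_BH=q\varphi_r\,\pi\times\beta,\\
\nabla_pH&=v'\Big(\varrho-q^2\int_\Omega\varphi_r\Phi\,dx\Big)+q\,\beta'\big(b(r,B,u)\times\pi\big),\\
\nabla_rH&=q\int_\Omega\big[q\,v\cdot\Phi-(E+\beta\times B)\cdot\pi\big]\nabla\varphi_r\,dx\\
&\quad-q\int_\Omega\eta\,\nabla^2\varphi_r\,(\pi\times\beta)\,dx-q\int_\Gamma u\,\big[(\beta\times n)\cdot\pi\big]\nabla\varphi_r\,d\varsigma.
\end{aligned}\tag{4.4}
$$
For the gradient in $u$, let $\chi=\Delta^{-1}[\nabla\varphi_r\cdot(\pi\times\beta)]\in\mathcal H$. By (2.2), the term of $H$ containing $\eta$ is $q\int_\Omega\eta\Delta\chi\,dx=q\int_\Gamma u\,\partial_n\chi\,d\varsigma$. Hence
$$
\nabla_uH=q\big[\partial_n\chi+\varphi_r\,(\beta\times n)\cdot\pi\big].\tag{4.5}
$$

**4.3. KKT conditions.**

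**Theorem 4.4** (KKT conditions). *Let Assumption 2.1 hold. Let $u^*$ be locally optimal for* (P), *with states $(E^*,B^*,\eta^*,r^*,p^*)$ solving (2.2), and let Assumption 4.1 be satisfied. Then there exist*
$$
\Phi,\Psi\in C([0,T];X),\quad \chi\in W^{1,\infty}(0,T;\mathcal H),\quad \varrho\in\mathrm{BV}([0,T];\mathbb R^3),\quad \pi\in W^{1,\infty}(0,T;\mathbb R^3)
$$
*and $\mu\in\mathrm{NBV}([0,T];\mathbb R^m)$ with the following properties.*

*Adjoint Maxwell equations, in the mild sense:*
$$
-\partial_t(\Phi,\Psi)+\mathcal A^*(\Phi,\Psi)=\big(\varphi_{r^*}\pi,\ \varphi_{r^*}\,\pi\times\beta(p^*)\big),\qquad\Phi(T)=\Psi(T)=0.\tag{4.6}
$$

*Adjoint ODE system, almost everywhere, with (4.4) evaluated along the optimal pair:*
$$
\begin{aligned}
-\dot\pi&=\nabla_pH,&\pi(T)&=0,\\
-\dot\varrho&=\nabla_rH+\nabla J_1(r^*)+g'(r^*)^\top\dot\mu,\qquad&\varrho(T)&=\nabla J_2(r^*(T)).
\end{aligned}\tag{4.7}
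$$

*Jump conditions: $\varrho$ is right-continuous, and*
$$
\varrho(t)-\varrho(t-)=g'(r^*(t))^\top\big(\mu(t-)-\mu(t)\big)\qquad\forall\,t\in\,]0,T].\tag{4.8}
$$

*Adjoint Poisson equation, for every $t$:*
$$
-\Delta\chi=\big(\nabla\varphi_{r^*}\times\beta(p^*)\big)\cdot\pi\ \text{ in }\Omega,\qquad\chi=0\ \text{ on }\Gamma.\tag{4.9}
$$

*Gradient equation:*
$$
u^*=-\frac q\alpha\int_0^T\Big[\partial_n\chi+\varphi_{r^*}\,\big(\beta(p^*)\times n\big)\cdot\pi\Big]dt\qquad\text{a.e. on }\Gamma.\tag{4.10}
$$

*Complementarity, for $i=1,\dots,m$:*
$$
\mu_i\text{ is nondecreasing},\qquad g_i(r^*)\le0,\qquad\int_0^Tg_i(r^*)\,d\mu_i=0.\tag{4.11}
$$

*Proof.* Take $\mu$ from Lemma 4.2, so that (4.11) holds. Take $\omega$ from Lemma 4.3 and $\chi$ as above. By (4.4), the field components of (4.3) are the mild form of (4.6). The other two components read
$$
\pi(t)=\int_t^T\nabla_pH\,ds,\qquad\varrho(t)=\sigma(t)+\int_t^T\nabla_rH\,ds.\tag{4.12}
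$$
The integrands are bounded, so $\pi$ and $\varrho-\sigma$ are Lipschitz and vanish at $T$. Thus $\varrho$ inherits from (4.2) its bounded variation, right-continuity, terminal value and jumps (4.8).

Since $g'(r^*)$ is continuous and each $\mu_i$ is monotone, we have $-\dot\sigma=\nabla J_1(r^*)+g'(r^*)^\top\dot\mu$ wherever $\mu$ is differentiable, hence almost everywhere. This proves (4.7).

Equation (4.9) is the definition of $\chi$. Its right-hand side is Lipschitz in $t$ with values in $L^2(\Omega)$, so $\chi\in W^{1,\infty}(0,T;\mathcal H)$.

Finally, (4.1) and Lemma 4.3 give $\alpha u^*+\int_0^TN^*\omega\,dt=0$. By (4.5), this is (4.10). ∎

**Remark 4.5.** Theorem 4.4 differs from the printed form of [8, Theorem 6.6] in the following points.

1. The initial values of $r^*,p^*$ are $r_0,p_0$. They are printed there as $0$.
2. The term $g'(r^*)^\top\dot\mu$ in (4.7) is printed with a minus sign. Differentiating [8, (B.2)] also gives a plus sign.
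3. The factor in (4.10) is printed as $+q/\alpha$. This stems from [8, (6.3b), (6.3c)], where the adjoint state enters with opposite signs relative to $\mathcal J$.
4. In three terms of each adjoint ODE, the derivative computed in [8, Lemma 6.2] is not transposed correctly. For instance, $B\times\beta'\pi$ stands in place of $\beta'(B\times\pi)$, and $v\,(\nabla\varphi_r\cdot\Phi)$ in place of $(v\cdot\Phi)\nabla\varphi_r$.
5. The jump condition is stated there at finitely many points, which by [8, Lemma 6.5] are all the discontinuities of $\varrho$ in $]0,T[$. The proof of that lemma only gives countably many, and Proposition A.1 below shows that finiteness can fail. Formula (4.8) covers every jump, including one at $T$.

## Appendix A. An example with infinitely many jumps

Infinitely many contact points are a known phenomenon for state-constrained ODEs, see Robbins [10]. The following example produces them in (P).

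**Proposition A.1.** *There are data satisfying all standing assumptions of [8], and a locally optimal pair satisfying Assumption 4.1, such that $\varrho$ has infinitely many jumps in $]0,T[$ for every solution of (4.6)–(4.11) with the regularity stated in Theorem 4.4. The same holds for the adjoint and gradient equations as printed in [8].*

*Proof.* **Step 1: the control.** Let $\varphi\ge0$ be smooth and radial, with integral $1$ and support in $B_R(0)$. Take $\Omega=B_{R+4}(0)$, $J_1=J_2=0$, $r_0=0$, $p_0=e_1$, and any $E_0,B_0\in X$. Then $f$ is smooth, so solutions of (2.3) are unique. For small $T$, Picard iteration gives a solution for $u=0$ with $|r|<1$ and $\dot r_1>0$.

By Lemma 3.1 these inequalities persist for $u$ near $0$, together with $r_1(T;u)>2a$ for some fixed $a>0$. As $f$ is smooth, so is the implicit function $y(u)$. By (2.2), the map $u\mapsto r(\cdot;u)$ is then smooth with values in $C^2$. Each trajectory is therefore a graph
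$$
s\mapsto(s,\psi_2(s;u),\psi_3(s;u)),
$$
with $\psi_2,\psi_3$ of class $C^2$ in $(s,u)$. Put
$$
s_k=\frac a2\Big(1+\frac1k\Big),\qquad s_\infty=\frac a2,\qquad F(u)=\sum_{k=1}^\infty2^{-k}\psi_2(s_k;u).
$$
By compactness of $[a/2,a]$, the function $F$ is $C^2$ with bounded first and second derivatives on a small closed ball $D$ around $0$. Choose $\alpha$ so large that $\frac\alpha2\|u\|^2+F(u)$ is convex on $D$ and $-\nabla F/\alpha$ is a contraction of $D$ into its interior. The fixed point $u^*$ satisfies $\alpha u^*+\nabla F(u^*)=0$, so it minimizes $\frac\alpha2\|u\|^2+F(u)$ over $D$.

**Step 2: the constraints.** Extend $\psi_j(\cdot;u^*)$ to functions $\psi_j\in C^2(\mathbb R)$ with $|\psi_j|<1$. Choose a smooth $\theta:\mathbb R\to[0,1]$ whose zeros are exactly the $s_k$, $1\le k\le\infty$. Set
$$
g_1(x)=x_2-\psi_2(x_1)-\theta(x_1),\qquad g_{1+i}(x)=x_i^2-4\quad(i=1,2,3).
$$
The admissible region is the closure of a domain, contains the trajectory $r^*$, and has distance greater than $R$ from $\Gamma$. In particular $\varphi_{r^*}$ vanishes on $\Gamma$.

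Only $g_1$ becomes active, and it does so exactly at the times $t_k\in\,]0,T[$ with $r_1^*(t_k)=s_k$. The vector
$$
\nu_k=\nabla g_1(r^*(t_k))=e_2-\psi_2'(s_k)e_1
$$
is orthogonal to the nonzero velocity, so
$$
v(p^*(t_k))\times\nu_k\ne0.\tag{A.1}
$$

Every feasible $u\in D$ satisfies $\psi_2(s_k;u)\le\psi_2(s_k)$ for all $k$. Hence $F(u)\le F(u^*)$, and so $\|u\|\ge\|u^*\|$. Thus $u^*$ is locally optimal.

Differentiating $r_2(t_k;u)=\psi_2(r_1(t_k;u);u)$ gives $\partial_u\psi_2(s_k;u^*)h=\nu_k\cdot\xi_r^h(t_k)$. Therefore (4.1) holds with $d\mu_1=\sum_{k<\infty}2^{-k}\delta_{t_k}$ and $\mu_i=0$ for $i>1$. The proof of Theorem 4.4 turns this multiplier into a solution of (4.6)–(4.11). We denote its particle components by $(\varrho^\circ,\pi^\circ)$. The jump of $\varrho^\circ$ at $t_k$ is $-2^{-k}\nu_k$.

**Step 3: a uniqueness property.** Let $\pi\in W^{1,\infty}$ and $\varrho\in\mathrm{BV}$ be such that $\dot\pi+v'(p^*)\varrho$ agrees almost everywhere with a continuous function. Suppose that the solution of (4.9) satisfies $\int_0^T\partial_n\chi\,dt=0$. We claim that
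$$
v(p^*(t))\times\big(\varrho(t+)-\varrho(t-)\big)=0\qquad\forall\,t\in\,]0,T[.\tag{A.2}
$$

We argue as in the duality proof of Runge's theorem. Put $w=\pi\times\beta(p^*)$ and $\zeta_z(x)=|x-z|^{-1}$. For $z\notin\bar\Omega$, Green's formula and the mean value property give
$$
\int_\Gamma\zeta_z\,\partial_n\chi\,d\varsigma=\int_\Omega\zeta_z\,\nabla\varphi_{r^*}\cdot w\,dx=-w\cdot\nabla\zeta_z(r^*).
$$
So $P(z)=\int_0^Tw\cdot\nabla\zeta_z(r^*)\,dt$ vanishes outside $\bar\Omega$. The function $P$ is harmonic on the connected complement of the trajectory, and hence vanishes almost everywhere.

Multiply $P$ by $\Delta\zeta(z)$ with $\zeta\in C_c^\infty(\mathbb R^3)$ and integrate in $z$. Since $\zeta_z$ is a multiple of the fundamental solution and its gradient is locally integrable, we obtain
$$
\int_0^Tw\cdot\nabla\zeta(r^*)\,dt=0.
$$
By approximation this holds for all $\zeta\in C^1(\mathbb R^3)$. The choice $\zeta=\gamma(x_1)(x_j-\psi_j(x_1))$, with arbitrary smooth $\gamma$, shows that $w\perp e_j-\psi_j'(r_1^*)e_1$ for $j=2,3$. So $w$ is parallel to $\beta(p^*)$. It is also orthogonal to $\beta(p^*)$, whence $w=0$, that is, $p^*\times\pi=0$.

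Differentiating gives $p^*\times\dot\pi=-\dot p^*\times\pi$, and the right-hand side is continuous. By (2.1), $p\times v'(p)\varrho=v(p)\times\varrho$. Hence $v(p^*)\times\varrho$ agrees almost everywhere with a continuous function, which proves (A.2).

**Step 4: the Slater condition.** Suppose that Assumption 4.1 fails. The separation argument of Lemma 4.2, applied on $K\setminus\{o\}$, gives a nonzero nondecreasing $\mu$, concentrated on the active set, with $\ell_\mu(\xi_r^h)=0$ for all $h$. Here we use $J_1=J_2=0$.

By Lemma 4.3, (4.5) and (4.12), the solution of (4.3) for this $\mu$ satisfies the hypotheses of Step 3. The jump of its component $\varrho$ at $t_k$ is $-d\mu_1(\{t_k\})\nu_k$. So (A.1) and (A.2) force $d\mu_1(\{t_k\})=0$ for $1\le k\le\infty$. The active set is countable, so $\mu=0$, a contradiction.

**Step 5: conclusion.** For any solution of (4.6)–(4.11), Step 3 applies to $(\varrho-\varrho^\circ,\pi-\pi^\circ)$. Thus
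$$
v(p^*(t_k))\times\big(\varrho(t_k+)-\varrho(t_k-)\big)=-2^{-k}\,v(p^*(t_k))\times\nu_k\ne0\qquad\forall\,k\in\mathbb N.
$$
In the system printed in [8], $\dot\pi+v'(p^*)\varrho$ again agrees almost everywhere with a continuous function, and the gradient equation has the opposite sign. Step 3 then applies to $(\varrho+\varrho^\circ,\pi+\pi^\circ)$, and $\varrho$ again jumps at every $t_k$, $k\in\mathbb N$. ∎
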